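# Catalysts are necessary for the optimal erasure of entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of making $n$ copies of a bipartite state approximately separable by applying a random product unitary. When an arbitrary separable catalyst is available, the optimal rate of randomness is known to be the regularized relative entropy of entanglement $E^\infty$. Whether this rate is achievable in the original setting of Groisman, Popescu and Winter, which has no catalyst, has remained open.

We show that it is not. For a nonempty open set of states on $\mathbb C^{16}\otimes\mathbb C^{16}$ there is a constant $c>0$ such that, at any rate up to $E^\infty+c$, the output has exponentially small fidelity with every separable state. This persists with any separable catalyst of rank at most $2^{cn}$. Consequently the uncatalysed erasure cost is not an entanglement monotone: attaching a separable state can lower it.

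We also show that, for every state, any fixed rate above $E^\infty$ is achievable with a separable catalyst of $O(n)$ qubits, provided the catalyst need not be returned. So in this model, linear size is both necessary in the worst case and sufficient.

## 1 Introduction

One way to quantify a correlation is to count the random bits needed to destroy it. Groisman, Popescu and Winter [1] showed that random local unitaries turn $\rho_{AB}^{\otimes n}$ into an approximate product state at the optimal rate $\mathrm I(A:B)_\rho$. They proposed to measure entanglement in the same way.

**Disentanglement task:** Alice and Bob share $\rho_{AB}^{\otimes n}$. They draw a common index $i\in\{1,\dots,N\}$, apply $U_i\otimes V_i$ and forget $i$. The result must be close to a separable state. The least rate $\frac1n\log N$ is called $E_{\rm er}(\rho)$.

Berta and Majenz [2] and Anshu, Hsieh and Jain [3] solved a relaxed version, in which the parties may first attach any separable state, called a catalyst. Using the convex-split lemma [4], they found the optimal rate to be $E^\infty(\rho)$. In particular $E_{\rm er}\ge E^\infty$, and equality holds for pure states [1].

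The catalyst in these protocols is large. The bound in [3, Theorem 28] is a polynomial in $n$ whose degree diverges as the rate approaches $E^\infty$. Anshu, Jain and Warsi [5] shrank the auxiliary system in the classical-quantum convex-split lemma, and made it asymptotically negligible in measurement compression. They suggested that the catalysts of [2, 3] might be reduced as well. A reduction to $o(n)$ qubits would give the formula $E_{\rm er}=E^\infty$, up to negligible assistance. On the other hand, it is remarked in [2] that catalysts seem to be needed. To our knowledge, no state with $E_{\rm er}>E^\infty$ was known.

**Our results:** Theorem 1 gives a constant $c>0$ and an open set of states on $\mathbb C^{16}\otimes\mathbb C^{16}$ on which
$$E_{\rm er}(\rho)\ \ge\ E^\infty(\rho)+c .$$
The bound is an exponential strong converse. It allows separable catalysts of rank up to $2^{cn}$, and hence any number of pure local ancillas. At small error it also bounds the entropy added to the system, so it covers all three measures of noise used in [1]. The constant $c$ is not explicit.

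Theorem 2 shows that $O(n)$ qubits of catalyst suffice for every state and every fixed rate above $E^\infty$. As in [2], the catalyst becomes part of the separable output and is not returned. Together the two theorems show that $E_{\rm er}$ can increase when a subsystem is discarded (Corollary 2).

**Techniques for the converse:** An argument that tolerates arbitrary separable catalysts cannot go beyond $E^\infty$, so the proof must use the detailed structure of $\rho^{\otimes n}$. Our state lives in the span of 16 orthonormal product vectors $a_x\otimes b_x$. Dephasing $x$ would disentangle it at rate $E^\infty$. But neither the $a_x$ nor the $b_x$ are orthogonal, and this obstructs local dephasing.

The main step is a rigidity statement (Lemma 3). Suppose an operator maps a $2^{-o(n)}$ fraction of Alice's $n$-copy vectors to distinct such vectors, with amplitude $2^{-o(n)}$. Then on a comparable fraction it acts as an exact symmetry of the state. Exact symmetries create no entropy, and we use this to show that they cannot disentangle at rate $E^\infty$.

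**Connection with earlier techniques:** Lemma 3 builds joint distributions from conditionally independent copies, as in the entropy method for homomorphism counting [6]. It ends with a version of the Friedgut–Kalai–Naor argument [7]. The multiplicativity in Lemma 1 is due to Zhu, Chen and Hayashi [8]. Our two approximation steps are instances of the Frieze–Kannan decomposition [9] and the randomized Kaczmarz iteration [10]. Lower bounds on catalyst dimension have appeared for entanglement distillation with correlated catalysts [11]. Those bounds measure the entanglement of the catalyst, which is zero here.

## 2 Quantum information theory

Hilbert spaces are finite dimensional and logarithms are in base 2. We write $S$ for von Neumann entropy, $H$ for Shannon entropy, $h_2$ for binary entropy and $\mathrm D$ for relative entropy. The fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $\sqrt{1-\mathrm F^2}$. A contraction is an operator of norm at most 1. We set
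$$E^\infty(\rho)=\lim_{n\to\infty}\tfrac1n\min_{\sigma\ \rm separable}\mathrm D(\rho^{\otimes n}\|\sigma).$$

Let $\mathcal X=\mathbb F_2^4$ and $M=16^n$. For $u\in\mathcal X$, $\mathrm{wt}(u)$ is the number of ones in $u$. The $n$ coordinates of $x\in\mathcal X^n$ are called *sites*, and $|x|$ is the number of nonzero sites. For $\tau\le\frac12$, the number of $x$ with $|x|\le\tau n$ is at most
$$\mathrm{vol}(\tau):=2^{n(h_2(\tau)+4\tau)}.$$
Characters are $\chi_t(x)=(-1)^{t\cdot x}$, and $|t|$ is the degree of $\chi_t$. Unless stated otherwise, $L^2$ norms on $\mathcal X^n$ refer to the uniform probability measure.

**Convention.** Statements involving $n$ are asserted for all sufficiently large $n$. A quantity is *exponentially small* if it is at most $2^{-\kappa n}$ for a constant $\kappa>0$. Such constants, and the threshold on $n$, never depend on the vectors, operators or protocols under consideration.

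We use the following facts.

**Fact 1** (Marton [12]). Let $Q$ be a product distribution on $n$ finite alphabets. Any distribution $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm D(P\|Q)}$.

**Fact 2** ([13, Chapter 10]). For a distribution $Q$ on a finite set there is a constant $C$ with the following property. Every sum $w$ of functions of at most two coordinates satisfies $\|w\|_4\le C\|w\|_2$ under $Q^{\otimes n}$.

**Fact 3** (Asymptotic equipartition [14]). For states $\rho$ and $\sigma>0$ there are states $\tilde\rho_n$ with $\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0$ and $\tilde\rho_n\preceq2^{n\mathrm D(\rho\|\sigma)+o(n)}\sigma^{\otimes n}$.

**Fact 4.** If $Z\in\mathcal X^n$ has $\mathbb E|Z|=o(n)$, then $H(Z)=o(n)$. If $\mathrm D(P\|Q^{\otimes n})=o(n)$, then all but $o(n)$ single-site marginals of $P$ are within $o(1)$ of $Q$, and $H(P)=nH(Q)+o(n)$.

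Fact 4 follows from subadditivity of entropy and Pinsker's inequality.

## 3 A state with few approximate symmetries

Fix a sufficiently small $\gamma>0$. Define functions $G_A,G_B,G_C$ on $\mathcal X$ by the following table.

| $\mathrm{wt}(u)$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $G_A(u)$ | 1 | 0 | $2\gamma$ | $3\gamma$ | 0 |
| $G_B(u)$ | 1 | $\gamma$ | 0 | 0 | 0 |
| $G_C(u)$ | 1 | 0 | 0 | 0 | $\gamma$ |

Then $p_A(t)=\frac1{16}\sum_uG_A(u)\chi_t(u)$ is a strictly positive probability distribution. The vectors
$$a_x=\sum_t\sqrt{p_A(t)}\,\chi_t(x)|t\rangle\qquad(x\in\mathcal X)$$
form a basis of $\mathbb C^{16}$ with $\langle a_x|a_{x'}\rangle=G_A(x+x')$. Define $p_B,b_x$ and $p_C,c_x$ in the same way, and put
$$\psi=\frac14\sum_xa_x\otimes b_x\otimes c_x,\qquad\rho^*=\mathrm{Tr}_C|\psi\rangle\langle\psi| .$$

The vectors $a_x\otimes b_x$ are orthonormal, and so are the $a_x\otimes c_x$ and the $b_x\otimes c_x$. The uniform mixture $\sigma^*$ of the $a_x\otimes b_x$ is separable, and
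$$\mathrm D(\rho^*\|\sigma^*)+S(\rho^*)=-\mathrm{Tr}\,\rho^*\log\sigma^*=4.\tag{1}$$

For $x\in\mathcal X^n$, the symbols $a_x$, $G_A(x)$, $p_A(x)$ and so on denote products over the sites. Since $3\gamma\le\frac12$, each of the three Gram functions is at most $2^{-|x|}$.

Let $\Gamma$ be the group of maps of $\mathcal X^n$ that permute the sites and apply a Hamming isometry of $\mathbb F_2^4$ at each site. It contains all translations and preserves the three Gram matrices. So each $g\in\Gamma$ acts on each party by a unitary $\hat g$, with $\hat ga_x=a_{gx}$ and likewise for $b_x,c_x$. On Bob's side, $\hat g$ commutes with $\mathbb E_x|b_x\rangle\langle b_x|=\mathrm{diag}(p_B)$.

**Lemma 1.** For all vectors $a,b,c$,
$$\sum_{x\in\mathcal X^n}|\langle a|a_x\rangle\langle b|b_x\rangle\langle c|c_x\rangle|\le\|a\|\|b\|\|c\| .$$
This remains true if $\gamma$ is replaced by $2\gamma$ in one of the three Gram functions.

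*Proof.* The best constant depends only on the Gram matrices. Each single-site Gram function $G$ is realised by the entrywise nonnegative vectors
$$\Big(1-\sum_{u\ne0}G(u)\Big)^{1/2}|x\rangle+\sum_{u\neq0}\sqrt{G(u)}\,|\{x,x+u\}\rangle .$$
In this realisation, replacing the entries of $a,b,c$ by their moduli can only increase the sum. So the best constant is the norm of the real trilinear form $T^{\otimes n}$, where $T=\sum_{x\in\mathcal X}a_x\otimes b_x\otimes c_x$.

Write $a=\sum_i|i\rangle\otimes a^i$, and similarly for $b,c$. As $T$ is nonnegative, any trilinear form $T'$ satisfies
$$|(T\otimes T')(a,b,c)|\le\|T'\|\sum_{i,j,k}T_{ijk}\|a^i\|\|b^j\|\|c^k\|\le\|T'\|\|T\|\|a\|\|b\|\|c\| .$$
It therefore suffices to show $\|T\|=1$.

Now realise the vectors as the columns of the square roots of the Gram matrices. Then $T$ depends smoothly on the three parameters, one for each party. When they vanish, $T(a,b,c)=\sum_xa(x)b(x)c(x)$. Its maximisers on the product of three real unit spheres are, up to signs, the triples $(|x\rangle,|x\rangle,|x\rangle)$, and they are nondegenerate.

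For small parameters, the implicit function theorem gives a unique critical point near each of these, and every maximiser is one of those critical points. By pairwise orthonormality, contracting $T$ with two of $a_x,b_x,c_x$ gives the third. So the critical points in question are, up to signs, $(a_x,b_x,c_x)$, with value 1. ∎

In particular $\mathrm{Tr}(\rho^{*\otimes n}\sigma)\le1/M$ for separable $\sigma$. Jensen's inequality and (1) then give
$$E^\infty(\rho^*)=\mathrm D(\rho^*\|\sigma^*)=1-h_2\big(\tfrac{1+\gamma}2\big).\tag{2}$$

Define
$$\Phi(a,b)=\sum_x\langle a|a_x\rangle\langle b|b_x\rangle\,c_x=\sqrt M\,\langle a\otimes b|\psi^{\otimes n}\rangle .$$
By Lemma 1, $\|\Phi(a,b)\|\le\|a\|\|b\|$. The next lemma says that only a few terms of this sum matter.

**Lemma 2.** Let $0<\eta\le\frac16$ and $\|a\|\le1$, and put $\mathcal N=\{x:|\langle a|a_x\rangle|>2^{-\eta n}\}$.

1. $|\mathcal N|\le L(\eta):=2^{2\eta n+1}\,\mathrm{vol}(3\eta)$.
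2. There is $\kappa=\kappa(\eta)>0$ such that, for any set disjoint from $\mathcal N$, the terms of $\Phi(a,b)$ indexed by that set sum to a vector of norm at most $2^{-\kappa n}\|b\|$. In particular,
$$\|\Phi(a,b)\|\le\sum_{x\in\mathcal N}|\langle b|b_x\rangle|+2^{-\kappa n}\|b\| .\tag{3}$$

Both statements also hold with Alice and Bob exchanged.

*Proof.* Put $\delta=2^{-\eta n}$. Take a maximal subset of $\mathcal N$ with pairwise distances above $3\eta n$, and let $m$ be its size. Summing its vectors with suitable phases gives $m^2\delta^2\le m+m^2\delta^3$, so $m\le2/\delta^2$. The balls of radius $3\eta n$ around these points cover $\mathcal N$. This proves part 1.

For part 2, let $b,c$ be unit vectors, and let $r^A_x,r^B_x,r^C_x$ be the moduli of the three overlaps. It suffices to bound $\sum_{x\notin\mathcal N}r^A_xr^B_xr^C_x$. Split the sum according to which modulus is largest. We treat the part where it is $r^C_x$; the other two are identical.

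Let $w_x=r^A_xr^B_x$ on this part and $w_x=0$ elsewhere. The smallest modulus is at most $\delta$, so $w_x\le\delta r^C_x$. Lemma 1 then gives $\sum_xw_x^2\le\delta$. By Cauchy–Schwarz,
$$\Big(\sum_xw_xr^C_x\Big)^2\le\sum_{x,x'}w_xw_{x'}G_C(x+x').$$
Pairs with $|x+x'|\le\tau n$ contribute at most $\delta\,\mathrm{vol}(\tau)$.

Let $c'_x$ be the vectors with parameter $2\gamma$. Then $G_C(x+x')=2^{-|x+x'|}\langle c'_x|c'_{x'}\rangle$. So the remaining pairs contribute at most $2^{-\tau n}\|\sum_xw_xc'_x\|^2$, which is at most $2^{-\tau n}$ by Lemma 1. Choose $\tau$ small. ∎

The exponent of $L(\eta)$ tends to 0 with $\eta$. We now come to the rigidity statement.

**Lemma 3.** For every $\theta>0$ there is $\eta>0$ with the following property. Let $h$ be a contraction on $A^n$, and let $f:\mathcal D\to\mathcal X^n$ be injective, where $\mathcal D\subseteq\mathcal X^n$ and $|\mathcal D|\ge2^{-\eta n}M$. Suppose that $|\langle a_x|h|a_{f(x)}\rangle|\ge2^{-\eta n}$ on $\mathcal D$. Then some $g\in\Gamma$ agrees with $f$ on at least $2^{-\theta n}M$ points.

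*Proof.* Otherwise there are counterexamples along a sequence with $n\to\infty$ and $\eta\to0$. All $o(\cdot)$ terms refer to this sequence.

**1. A noise distribution.** Let $K(x+x')$ be the entries of the positive square root $K$ of Alice's Gram matrix, and let $\nu(u)=K(u)^2$. This is a probability distribution, and on $\mathcal X^n$ it is a product.

On one site, $K(u)=G_A(u)/2+O(\gamma^2)$ for $u\ne0$. Hence
$$(\nu*\nu)(u)=\tfrac12G_A(u)^2+O(\gamma^3)\qquad(u\ne0).$$
For $\mathrm{wt}(t)=1,2,3,4$, convolution with $\nu*\nu$ therefore has eigenvalue $1-m_t\gamma^2+O(\gamma^3)$ on $\chi_t$, with $m_t=39,34,21,36$. This Markov kernel has two properties.

- **(P1)** If $\lambda_*<1$ is its largest nontrivial eigenvalue, then all its eigenvalues exceed $\lambda_*^2$. This holds because $39<2\cdot21$.
- **(P2)** Every bijection of $\mathcal X$ that preserves its stationary pair distribution is a Hamming isometry. Indeed, such a bijection preserves the graph of differences of weight 3. The four vectors of weight 3 form a basis, so this graph is a 4-cube. Its 384 automorphisms are the 384 Hamming isometries.

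Let $\nu_\ell$ be the law of a sum of $\ell$ independent samples of $\nu$. Resampling the last summand gives a second such sum. Let $R$ be the reversible kernel describing the second sum given the first.

As $\ell\to\infty$, $\nu_\ell$ tends to the uniform distribution and $R$ tends to convolution with $\nu*\nu$. Fix $\ell$ such that $\nu_\ell$ has full support, its single-site entropy $H_\ell$ exceeds $4-\theta$, and $R$ satisfies (P1) and (P2). No Fourier coefficient of $\nu_\ell$ vanishes, so no nonzero translation preserves $\nu_\ell$.

**2. The map $f$ preserves many noisy pairs.** Let $T=\sum_{x\in\mathcal D}\phi_x|f(x)\rangle\langle x|$ with suitable phases $\phi_x$. Since $\mathrm{Tr}K^2=M$, Hölder's inequality gives
$$2^{-2\eta n}M\le\sum_{x\in\mathcal D}|\langle a_x|h|a_{f(x)}\rangle|\le\|KTK\|_1\le\sqrt M\,\|K^{1/2}TK^{1/2}\|_2 .$$
Put $\mu(x,x')=\nu(x+x')/M$. Expanding the last norm shows that
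$$\beta:=\sum_{x,x'\in\mathcal D}\sqrt{\mu(x,x')\,\mu(f(x),f(x'))}\ \ge\ 2^{-4\eta n}.$$
Normalise the summands to a symmetric distribution $\mu'$ on $\mathcal D^2$. Then
$$\mathrm D(\mu'\|\mu)+\mathrm D(f_*\mu'\|\mu)=-2\log\beta=o(n).$$

Run the stationary Markov chain $X=X_0,\dots,X_\ell=Z_0$ with pair distribution $\mu'$. For $j=0,1$, obtain $Z_{j+1}$ as follows: resample $X_{\ell-1}$ from its law given $X_0=X$ and $X_\ell=Z_j$, and take one step from it. All three pairs $(X,Z_j)$ have the same law.

Applied to $\mu$, this construction gives the *ideal law* of $(X,X+\Delta_0,X+\Delta_1,X+\Delta_2)$. Here $X$ is uniform, and $\Delta_0,\Delta_1,\Delta_2$ is an independent stationary chain with kernel $\mathbf R=R^{\otimes n}$.

The construction commutes with the injection $f$ and has a bounded number of steps. By the chain rule,
$$(X,Z_0,Z_1,Z_2)\ \text{ and its image under } f\ \text{ both have divergence } o(n)\ \text{ from the ideal law.}\tag{4}$$

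**3. The map $f$ is continuous on average.** Suppose $(X,Z)$ and $(X,Z')$ both have the law of $(X,Z_0)$, and are coupled in any way. We claim that
$$\mathbb E|Z+Z'|=o(n)\quad\Longrightarrow\quad\mathbb E|f(Z)+f(Z')|=o(n).\tag{5}$$

Write $Y,W,W'$ for the images of $X,Z,Z'$. By injectivity and Fact 4, $H(W'|W)=o(n)$. So $H(Y|W,W')\ge H(Y|W)-o(n)$. By (4), both $\mathbb E[-\log\nu_\ell(Y+W)]$ and $\mathbb E[-\log\nu_\ell(Y+W')]$ equal $H(Y|W)+o(n)$.

Compare the law of $Y$ given $W,W'$ with the distribution proportional to $\sqrt{\nu_\ell(y+W)\nu_\ell(y+W')}$. No nonzero translation preserves $\nu_\ell$, so its normalising constant is at most $2^{-c_1|W+W'|}$ for some $c_1>0$. Nonnegativity of relative entropy gives
$$H(Y|W,W')\le H(Y|W)+o(n)-c_1\,\mathbb E|W+W'| ,$$
and (5) follows.

**4. Passing to the product distribution.** Apply Fact 1 conditionally on $X$. This couples our variables with an ideal chain $(\Delta_j)$, independent of $X$, such that $\mathbb E|Z_j+X+\Delta_j|=o(n)$.

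Let $\mathcal L(\cdot|X,\Delta_0)$ be the conditional law of $Z_0$ in this coupling. Draw $Z'_j$ from $\mathcal L(\cdot|X,\Delta_j)$, using fresh randomness for each $j$. Then $(X,\Delta_j,Z'_j)$ has the law of $(X,\Delta_0,Z_0)$. So $\mathbb E|Z'_j+Z_j|=o(n)$, and (5) gives $\mathbb E|f(Z'_j)+f(Z_j)|=o(n)$.

By averaging, fix a value $X=x$ conditioned on which these distance bounds, and the divergence bounds in (4), are still $o(n)$. By Fact 4,
$$H(Z'_0)=H(f(Z'_0))=nH_\ell+o(n).\tag{6}$$
For a site $s$, put $Y_j=(f(Z'_j)+f(x))_s$. For all but $o(n)$ sites, the law of $(Y_0,Y_1,Y_2)$ is within $o(1)$ of the stationary $R$-chain. Call these sites *good*.

**5. Each good site depends on one input site.** In this step norms refer to $\nu_\ell$. Let $u$ be a real unit eigenfunction of $R$ with nontrivial eigenvalue $\lambda$, and let $U(\Delta_0)=\mathbb E[u(Y_0)|\Delta_0]$. Then $\|U\|^2\le1+o(1)$, and
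$$\langle U,\mathbf R^jU\rangle=\mathbb E\,u(Y_0)u(Y_j)=\lambda^j+o(1)\qquad(j=1,2).$$
Consequently
$$\|(\mathbf R-\lambda)U\|^2=\lambda^2(\|U\|^2-1)+o(1).$$
So $\|U\|\to1$, which means $u(Y_0)-U\to0$ in $L^2$. Also $(\mathbf R-\lambda)U\to0$. By (P1), $U$ is within $o(1)$ of a sum of single-site functions.

The eigenfunctions of $R$ form a basis. So each indicator $I=1[Y_0=y]$ is within $o(1)$ of a function
$$Q=\nu_\ell(y)+\sum_tQ_t(\Delta_{0,t}),\qquad\mathbb EQ_t=0 .$$
Let $w=\sum_{t<t'}Q_tQ_{t'}$. Since $Q^2-Q=(Q-I)(Q+I-1)$, Fact 2 gives
$$2\|w\|_2^2=\mathbb E[(Q^2-Q)w]\le\|Q-I\|_2\,\|Q+I-1\|_4\,\|w\|_4=o(1).$$
As $\|w\|_2^2=\sum_{t<t'}\|Q_t\|_2^2\|Q_{t'}\|_2^2$, a single site carries all but $o(1)$ of the variance of $Q$.

This site is the same for all $y$, since otherwise two disjoint events of constant probability would be asymptotically independent. Thus $Y_0=\varphi_s(\Delta_{0,t(s)})$ with probability $1-o(1)$, for some site $t(s)$ and some $\varphi_s:\mathcal X\to\mathcal X$. The same relation holds between $Y_1$ and $\Delta_1$.

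So $\varphi_s$ preserves the pair distribution of $R$ up to $o(1)$. There are finitely many maps $\mathcal X\to\mathcal X$, so it does so exactly. It is therefore a bijection, and by (P2) a Hamming isometry.

**6. Assembling the symmetry.** Up to $o(n)$ sites in expectation, $f(Z'_0)$ is a function of the variables $\Delta_{0,t(s)}$. By (6) and Fact 4, the map $s\mapsto t(s)$ takes $n-o(n)$ distinct values. Since $\mathbb E|Z'_0+x+\Delta_0|=o(n)$, there is $g\in\Gamma$ for which $e=f(Z'_0)+gZ'_0$ has $\mathbb E|e|=o(n)$.

Then $H(Z'_0|e)\ge nH_\ell-o(n)>(4-\theta)n$. So for some value of $e$, the map $z\mapsto gz+e$ agrees with $f$ on more than $2^{-\theta n}M$ points. This map lies in $\Gamma$, a contradiction. ∎

Call a pair $(x,x')$ *$\eta$-heavy* for $h$ if $|\langle a_x|h|a_{x'}\rangle|>2^{-\eta n}$.

**Corollary 1.** For every $\theta>0$ there is $\eta>0$ with the following property. For each contraction $h$ on $A^n$ there is $\mathcal G\subseteq\Gamma$, with $|\mathcal G|\le2^{\theta n}$, such that all but at most $2^{-\eta n}M$ of the $\eta$-heavy pairs have the form $(x,gx)$ with $g\in\mathcal G$.

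*Proof.* Let $\eta_0$ be given by Lemma 3 for $\theta/2$. Choose $\eta\le\eta_0/2$ with $L(\eta)\le2^{n\min(\theta,\eta_0)/2}$. By Lemma 2, the heavy pairs form a bipartite graph of degree at most $L(\eta)$. It is thus a union of at most $L(\eta)$ matchings.

While more than $2^{-\eta n}M$ pairs are uncovered, they contain a matching of size at least $2^{-\eta_0n}M$. By Lemma 3, some $g$ covers $2^{-\theta n/2}M$ of them, and we add it to $\mathcal G$. This happens at most $L(\eta)2^{\theta n/2}$ times. ∎

## 4 A converse bound for disentanglement

**Definition 1** (Disentangling protocol). An $(n,N,r,\varepsilon)$-disentangling protocol for $\rho_{AB}$ consists of

- a separable state $\omega_{A'B'}$ of rank at most $r$, and
- a map $\Lambda(\cdot)=\sum_{i=1}^Nq_i(U_i\otimes V_i)(\cdot)(U_i\otimes V_i)^\dagger$, where $q$ is a probability distribution and $U_i,V_i$ are unitaries on $A^nA'$ and $B^nB'$,

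such that $\rho_{\rm out}=\Lambda(\rho^{\otimes n}\otimes\omega)$ is within purified distance $\varepsilon$ of a state that is separable across $A^nA':B^nB'$.

Let $N(n,\varepsilon)$ be the least $N$ possible when $A'B'$ is trivial. As in [1], set $E_{\rm er}(\rho)=\sup_{\varepsilon>0}\limsup_n\frac1n\log N(n,\varepsilon)$.

**Theorem 1.** There are constants $c,\varepsilon_0>0$ and an open neighbourhood $\mathcal O$ of $\rho^*$, in the set of states on $\mathbb C^{16}\otimes\mathbb C^{16}$, with the following property. For $\rho\in\mathcal O$ and large $n$, every $(n,N,2^{cn},\varepsilon)$-disentangling protocol for $\rho$ satisfies:

1. If $\log N\le n(E^\infty(\rho)+c)$, then $1-\varepsilon^2$ is exponentially small.
2. If $\varepsilon\le\varepsilon_0$, then for any $N$,
$$S(\rho_{\rm out})-S(\rho^{\otimes n}\otimes\omega)\ge n(E^\infty(\rho)+c).$$

In particular, $E_{\rm er}(\rho)\ge E^\infty(\rho)+c$ on $\mathcal O$.

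The entropy increase is a lower bound on the entropy exchange, on $H(q)$ and on $\log N$ [1]. So part 2 applies to each of them.

*Outline of the proof:* Purify the output, and project Alice and Bob onto the product vectors of a separable state. If the protocol succeeded at rate $E^\infty$, then by (1) the resulting vectors of the environment would fill about $M$ dimensions. Claim 4 below shows that they fill exponentially fewer, whatever the protocol.

To state this, fix a distribution $q$ and contractions $U_i,V_i$ from $A^n,B^n$ into arbitrary local spaces. Put
$$\Psi=\sum_i\sqrt{q_i}\,(U_i\otimes V_i)\psi^{\otimes n}\otimes|i\rangle,\qquad\Omega(a,b)=\sum_i\sqrt{q_i}\,\Phi(U_i^\dagger a,V_i^\dagger b)\otimes|i\rangle .\tag{7}$$
Thus $\Omega(a,b)=\sqrt M\langle a\otimes b|\Psi\rangle$ and $\|\Omega(a,b)\|\le\|a\|\|b\|$. Claim 4 provides $\kappa>0$, depending only on $\gamma$, such that for every finitely supported distribution on pairs $(a,b)$ of unit vectors there is a projector $\Pi$ with
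$$\mathrm{rank}\,\Pi\le2^{-\kappa n}M,\qquad\mathbb E\|(1-\Pi)\Omega(a,b)\|^2\le2^{-2\kappa n}.\tag{8}$$

*Proof.* **1. A bound on the fidelity.** Fix a separable state $\sigma=\sum_y\pi_y|u_y\otimes v_y\rangle\langle u_y\otimes v_y|$. For a vector $\Theta$ shared with an environment, let $\|\Theta\|_\sigma$ be the trace norm of the matrix with columns $\sqrt{\pi_y}\langle u_y\otimes v_y|\Theta\rangle$. This is a seminorm bounded by $\|\Theta\|$. It equals the fidelity between $\sigma$ and the marginal of $\Theta$.

Let $Q$ be a contraction on the environment of $\Psi$, with any output space and of rank at most $2^{\kappa n}M$. Take $\Pi$ from (8) for the distribution $\pi$.

- The matrix of $Q\Pi\Psi$ has rank at most $2^{-\kappa n}M$ and Hilbert–Schmidt norm at most $M^{-1/2}$.
- The matrix of $Q(1-\Pi)\Psi$ has rank at most $2^{\kappa n}M$ and Hilbert–Schmidt norm at most $2^{-\kappa n}M^{-1/2}$.

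Hence
$$\|Q\Psi\|_\sigma\le2\cdot2^{-\kappa n/2}.\tag{9}$$

**2. Nearby states and catalysts.** Set $c=\kappa/8$. The *weight* of a linear combination is the sum of the moduli of its coefficients.

Enlarge $C$ to dimension 256. Since $\langle a_0\otimes b_0\otimes c_0|\psi\rangle=\frac14$, every product basis vector of $ABC$ equals $4W\psi$, where $W$ is a tensor product of three contractions. A state $\rho$ close to $\rho^*$ has a purification close to $\psi$. So for small enough $\mathcal O$, this purification is a combination of vectors $W\psi$ of weight at most $2^c$.

Shrink $\mathcal O$ so that also
$$E^\infty(\rho)+S(\rho)\le4+2c.\tag{10}$$
This is possible by (1), because the left side is at most $-\mathrm{Tr}\,\rho\log\sigma'$ for a full-rank separable perturbation $\sigma'$ of $\sigma^*$.

A separable catalyst has a purification $\sum_z\sqrt{\pi'_z}\,u'_z\otimes v'_z\otimes|z\rangle$. We may replace each $|z\rangle$ by its projection $e_z$ onto the support of the third marginal, and then $\sum_z\|e_z\|^2=\mathrm{rank}\,\omega$. So this purification is a combination of product unit vectors of weight at most $\sqrt{\mathrm{rank}\,\omega}\le2^{cn}$.

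Therefore $\rho_{\rm out}$ has a purification $\Theta$ that is a combination, of weight at most $2^{2cn}$, of vectors $Q'\Psi$. Here each $\Psi$ has the form (7) and each $Q'$ is a contraction on the environment.

Let $Q$ project onto the leading $\lfloor2^{(4+\kappa)n}\rfloor$ Schmidt vectors of $\Theta$ on the environment. Let $\delta$ be the sum of the remaining eigenvalues of $\rho_{\rm out}$. By (9), every separable $\sigma$ satisfies
$$\mathrm F(\sigma,\rho_{\rm out})\le\|Q\Theta\|_\sigma+\|(1-Q)\Theta\|\le2\cdot2^{-\kappa n/4}+\sqrt\delta .\tag{11}$$

**3. Conclusion of the proof.** Up to an exponentially small weight, $\rho^{\otimes n}$ is supported on $2^{n(S(\rho)+c)}$ of its eigenvectors. Under the hypothesis of part 1, (10) shows that $\rho_{\rm out}$ is likewise supported on $2^{(4+5c)n}$ dimensions. So $\delta$ is exponentially small, and (11) gives part 1.

For part 2, (11) gives $\delta\ge1-\varepsilon^2-o(1)$. Each eigenvalue counted in $\delta$ is at most $2^{-(4+\kappa)n}$. So for small enough $\varepsilon_0$,
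$$S(\rho_{\rm out})\ge\delta(4+\kappa)n\ge(4+4c)n .$$
Now use (10) and $S(\omega)\le cn$. ∎

### Claims used in the theorem

It remains to prove (8). Write $p=p_B$. For an operator $k$ on $B^n$, define the Hilbert space norm
$$\|k\|_p^2=\sum_{t,t'}\frac{p(t)+p(t')}2|k_{tt'}|^2 .$$
It is bounded by the operator norm and is invariant under $k\mapsto k\hat g$. Also $\mathbb E_x\|k^\dagger b_x\|^2\le2\|k\|_p^2$.

**Claim 1** (Matrix elements have low degree and are spread out).

1. There is $\zeta>0$ such that the part of $x\mapsto\langle b_x|k|b_x\rangle$ of degree above $\tau n$ has squared $L^2$ norm at most $2^{-\zeta\tau n}\|k\|_p^2$. The same holds for Alice.
2. For every $\eta>0$ there is $\kappa>0$ such that, for every injection $f$ defined on a set $\mathcal D$ of size at most $2^{-\eta n}M$,
$$\frac1M\sum_{x\in\mathcal D}|\langle b_x|k|b_{f(x)}\rangle|^2\le2^{-2\kappa n}\|k\|_p^2 .$$

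*Proof.* The supports of $G_A$ and $G_B$ each span $\mathcal X$, so no nonzero translation preserves $p_A$ or $p_B$. Hence, for some $\zeta>0$,
$$\lambda(s):=\sum_t\sqrt{p(t)p(t+s)}\le2^{-\zeta|s|}.$$
The Fourier coefficient of $\langle b_x|k|b_x\rangle$ at $s$ is
$$\ell_s(k)=\sum_t\sqrt{p(t)p(t+s)}\;k_{t,t+s}.\tag{12}$$
By Cauchy–Schwarz, $\sum_s|\ell_s(k)|^2/\lambda(s)\le\sum_{t,t'}\sqrt{p(t)p(t')}\,|k_{tt'}|^2\le\|k\|_p^2$. This proves part 1.

For part 2, let $\phi$ be supported on $\mathcal D$, and put $J_{tt'}=\mathbb E_x\phi(x)\chi_t(x)\chi_{t'}(f(x))$. By Cauchy–Schwarz,
$$|\mathbb E_x\phi(x)\langle b_x|k|b_{f(x)}\rangle|^2\le\|k\|_p^2\sum_{t,t'}\sqrt{p(t)p(t')}\,|J_{tt'}|^2 .$$
With $K_B(u)=M^{-1/2}\sum_t\sqrt{p(t)}\chi_t(u)$, the last sum equals
$$\frac1M\sum_{x,x'}\phi(x)\overline{\phi(x')}\,K_B(x+x')\,K_B(f(x)+f(x')).$$

Bound the product of the two kernels by the mean of their squares. Convolution with $K_B^2$ has eigenvalues $\lambda(s)$. We thus obtain the mean of two expressions $\sum_s\lambda(s)|\hat w(s)|^2$, with $w=|\phi|$ and $w=|\phi|\circ f^{-1}$.

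Both functions have support of density at most $2^{-\eta n}$, so $|\hat w(s)|^2\le2^{-\eta n}\|\phi\|_2^2$. Each expression is therefore at most $(2^{-\eta n}\mathrm{vol}(\tau)+2^{-\zeta\tau n})\|\phi\|_2^2$. Choose $\tau$ small and optimise over $\phi$. ∎

Let $\mathcal T$ be the set of $s\in\mathcal X^n$ in which at least $(\frac12+\frac\gamma4)n$ sites have even weight. By Hoeffding's inequality, $|\mathcal T|\le e^{-\gamma^2n/8}M$.

**Claim 2** (Local operators do not move the spectrum). There is $\kappa_0>0$ such that, for all contractions $h$ on $A^n$ and $k$ on $B^n$, the vector-valued function
$$\Phi_{h,k}(x)=\Phi(h^\dagger a_x,k^\dagger b_x)=\sum_{x'}\langle a_x|h|a_{x'}\rangle\langle b_x|k|b_{x'}\rangle\,c_{x'}$$
is within $L^2$ distance $2^{-\kappa_0n}$ of a function with Fourier support in $\mathcal T$.

*Proof.* **1. Structured $k$.** Fix $0<\tau_0\le\gamma/16$ so small that
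$$\mathrm{vol}(2\tau_0)\big(2^{-\zeta\gamma n/32}+e^{-\gamma^2n/64}\big)\tag{13}$$
is exponentially small. Suppose $k=O\hat g$, where $g\in\Gamma$ and $O$ is a contraction acting on at most $\tau_0n$ sites. Since $\Phi_{h,O\hat g}=\hat g^{-1}\Phi_{h\hat g^{-1},O}$, we may take $g$ to be the identity. Then
$$\Phi_{h,O}(x)=\sum_e\alpha_e(x)\beta_e(x)\,c_{x+e},\qquad\alpha_e(x)=\langle a_x|h|a_{x+e}\rangle,\quad\beta_e(x)=\langle b_x|O|b_{x+e}\rangle .$$

If $|e|>2\tau_0n$, then $|\beta_e|\le2^{-\tau_0n}$. By Lemma 2, these terms have an exponentially small sum. In each remaining term make two replacements.

- Truncate $\alpha_e$ to degree $\gamma n/16$. Translation by $e$ lies in $\Gamma$, so by Claim 1 the error is at most $2^{-\zeta\gamma n/32}$.
- In $c_{x+e}=\sum_s\sqrt{p_C(s)}\chi_s(x+e)|s\rangle$, keep only those $s$ with at least $(\frac12+\frac{3\gamma}8)n$ sites of even weight. Under $p_C$ each site has even weight with probability $\frac{1+\gamma}2$. So the discarded part has norm at most $e^{-\gamma^2n/64}$ for every $x$.

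The function $\beta_e$ is bounded by 1 and has degree at most $\gamma n/16$. So the new terms have Fourier support in $\mathcal T$, and their total error is at most (13). This proves the claim for structured $k$, with some exponent $\kappa_1>0$.

**2. Decomposing a general $k$.** Choose $0<\tau\le\tau_0$ so small that $\delta:=(2^{-\zeta\tau n}/\mathrm{vol}(\tau))^{1/2}$ is at least $2^{-\kappa_1n/2}$. Apply Corollary 1 to $h$ with $\theta=\zeta\tau/4$, obtaining $\eta$ and $\mathcal G$.

In the inner product of $\|\cdot\|_p$, the functional (12) is represented by
$$O_s=\sum_t\frac{2\sqrt{p(t)p(t+s)}}{p(t)+p(t+s)}\,|t\rangle\langle t+s| .$$
This is a contraction, and it acts only on the sites where $s$ is nonzero. The functional $k\mapsto\ell_s(k\hat g)$ is represented by $O_s\hat g^{-1}$.

Start with $k'=k$. Whenever $|\ell_s(k'\hat g)|>\delta$ for some $g\in\mathcal G$ and $|s|\le\tau n$, subtract $\delta\,O_s\hat g^{-1}$, multiplied by the phase of $\ell_s(k'\hat g)$. Each step lowers $\|k'\|_p^2$ by at least $\delta^2$, so there are at most $\delta^{-2}$ steps.

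At the end $\|k'\|_p\le1$, and $k-k'$ is a combination of structured operators of weight at most $1/\delta$. By step 1, $\Phi_{h,k-k'}$ is within $2^{-\kappa_1n/2}$ of a function with Fourier support in $\mathcal T$.

**3. The remainder is small.** Let $\eta'\le\eta$. By (3),
$$\|\Phi_{h,k'}(x)\|\le\sum_{x':\ (x,x')\ \eta'\text{-heavy}}|\langle b_x|k'|b_{x'}\rangle|+2^{-\kappa(\eta')n}\|k'^\dagger b_x\| .$$
The last term is exponentially small in $L^2$.

For each $g\in\mathcal G$, the stopping rule and Claim 1 show that $\langle b_x|k'|b_{gx}\rangle$ has squared $L^2$ norm at most $\mathrm{vol}(\tau)\delta^2+2^{-\zeta\tau n}=2\cdot2^{-\zeta\tau n}$. So the pairs covered by $\mathcal G$ contribute at most $\sqrt2\cdot2^{-\zeta\tau n/4}$.

The uncovered pairs split into at most $L(\eta')$ matchings, each of size at most $2^{-\eta n}M$. By Claim 1 they contribute at most $L(\eta')2^{-\kappa n}$, where $\kappa$ depends only on $\eta$. This is exponentially small once $\eta'$ is small enough. ∎

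The last two claims concern the map $\Omega$ of (7).

**Claim 3** (Sampling). For every $\theta>0$ there is $\kappa'(\theta)>0$ with the following property. Let $m=\lfloor2^{\theta n}\rfloor$, and let $j_1,\dots,j_m$ be independent samples from $q$. For any $a,b$ of norm at most 1, there is a random vector
$$b^*=\sum_{l=1}^mz_lV_{j_l}b_{x_l},\qquad|z_l|\le1,$$
such that $|\langle a|U_{j_l}a_{x_l}\rangle|>2^{-\theta n}$ whenever $z_l\ne0$, and
$$\mathbb E\|\Omega(a,b-b^*)\|^2\le2^{-2\kappa'(\theta)n}.$$
The same holds with Alice and Bob exchanged.

*Proof.* Choose $\eta\le\theta$ with $L=L(\eta)\le2^{\theta n/4}$. Let $\mathcal N_i=\{x:|\langle a|U_ia_x\rangle|>2^{-\eta n}\}$, which has at most $L$ elements. Given $j_l$, set $w_l=V_{j_l}b_x$ with probability $1/L$ for each $x\in\mathcal N_{j_l}$, and set $w_l=0$ otherwise.

Define $r_0=b$ and $r_l=r_{l-1}-\langle w_l|r_{l-1}\rangle w_l$. Then $\|r_l\|^2\le\|r_{l-1}\|^2-|\langle w_l|r_{l-1}\rangle|^2$. So $\mathbb E|\langle w_{l+1}|r_l\rangle|^2\le1/m$ for some $l<m$. Take $b^*=b-r_l$.

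Since $w_{l+1}$ is independent of $r_l$, inequality (3) and Cauchy–Schwarz give
$$\mathbb E\|\Omega(a,r_l)\|^2\le2L\,\mathbb E\sum_iq_i\sum_{x\in\mathcal N_i}|\langle r_l|V_ib_x\rangle|^2+2\cdot2^{-2\kappa(\eta)n}\le\frac{2L^2}m+2\cdot2^{-2\kappa(\eta)n}.$$
This is exponentially small. ∎

**Claim 4** (The environment has low dimension). There is $\kappa>0$, depending only on $\gamma$, for which (8) holds.

*Proof.* **1. Structured pairs.** Fix indices $j,j'$ and $g\in\Gamma$. For each $i$, apply Claim 2 with $h^\dagger=U_i^\dagger U_j$ and $k^\dagger=V_i^\dagger V_{j'}\hat g$. It follows that
$$x\mapsto\Omega(U_ja_x,V_{j'}b_{gx})\tag{14}$$
is within $2^{-\kappa_0n}$ in $L^2$ of a function with Fourier support in $\mathcal T$. The values of the latter span at most $|\mathcal T|$ dimensions.

By Markov's inequality, the two functions differ by more than $2^{-\kappa_0n/2}$ at no more than $2^{-\kappa_0n}M$ points. Add the values of (14) at those points to the span. So there is $\kappa_2>0$ such that *every* value of (14) is within $2^{-\kappa_2n}$ of a subspace $\mathcal K_{j,j',g}$ of dimension at most $2^{-\kappa_2n}M$.

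**2. Heavy pairs.** Apply Corollary 1 to $U_j^\dagger U_{j'}$ with $\theta=\kappa_2/2$, obtaining $\eta$ and $\mathcal G$. Let $\mathcal K_{j,j'}$ be spanned by the spaces $\mathcal K_{j,j',g}$ for $g\in\mathcal G$, together with the vectors $\Omega(U_ja_x,V_{j'}b_{x'})$ for the uncovered heavy pairs. Then
$$\dim\mathcal K_{j,j'}\le(2^{-\kappa_2n/2}+2^{-\eta n})M .$$
For every $\eta$-heavy pair $(x,x')$, the vector $\Omega(U_ja_x,V_{j'}b_{x'})$ is within $2^{-\kappa_2n}$ of $\mathcal K_{j,j'}$.

**3. General pairs.** Put $\theta_2=\min(\eta,\kappa_2)/8$ and $\theta_1=\min(\theta_2,\kappa'(\theta_2)/2)$. Draw two independent lists of $\lfloor2^{\theta_1n}\rfloor$ and $\lfloor2^{\theta_2n}\rfloor$ samples from $q$, independently of $(a,b)$. Let $\Pi$ project onto the span of the $\mathcal K_{j,j'}$ with $j$ in the first list and $j'$ in the second. Then $\mathrm{rank}\,\Pi/M$ is exponentially small.

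Use Claim 3 with the first list to replace $a$ by a combination of vectors $U_ja_x$. For each of these, use Claim 3 with the second list to replace $b$ by a combination of vectors $V_{j'}b_{x'}$. As $\theta_2\le\eta$, each resulting pair $(x,x')$ is $\eta$-heavy for $U_j^\dagger U_{j'}$. The triangle inequality in $L^2$ gives
$$\big(\mathbb E\|(1-\Pi)\Omega(a,b)\|^2\big)^{1/2}\le2^{-\kappa'(\theta_1)n}+2^{\theta_1n}2^{-\kappa'(\theta_2)n}+2^{2\theta_2n}2^{-\kappa_2n}.$$
The right side is exponentially small. The expectation includes the choice of the lists, so some choice satisfies (8). ∎

## 5 An achievability bound with a catalyst of linear size

**Theorem 2.** Let $\rho$ be a bipartite state and let $\delta>0$.

1. For every separable $\sigma$ there is a separable $\omega$ with $E_{\rm er}(\rho\otimes\omega)\le\mathrm D(\rho\|\sigma)+\delta$.
2. There are disentangling protocols for $\rho^{\otimes n}$, in the sense of Definition 1, with error $o(1)$, with $\log N\le n(E^\infty(\rho)+\delta)$, and with a catalyst of $O_{\rho,\delta}(n)$ qubits.

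*Proof.* The maximally mixed state $\pi$ lies in the interior of the separable set [15]. Mixing a little of $\pi$ into $\sigma$ raises $\mathrm D(\rho\|\sigma)$ by an arbitrarily small amount. So we may assume that $\sigma$ is interior and has full rank.

For a large integer $m$, the state $\vartheta=\sigma+(\sigma-\rho)/m$ is separable and $\mathrm D(\vartheta\|\sigma)=O(m^{-2})$. Fix $m$ with $m\,\mathrm D(\vartheta\|\sigma)\le\delta/2$, and take $\omega=\vartheta^{\otimes m}$. Note that $\sigma=(\rho+m\vartheta)/(m+1)$.

**Protocol:** The input $(\rho\otimes\omega)^{\otimes n}$ occupies $n'=(m+1)n$ slots. Let $t=n^{-1/3}$. We first define a random product unitary $W$.

1. Label the slots independently by $\rho,\vartheta,\pi$ with probabilities $\frac{1-t}{m+1},\frac{(1-t)m}{m+1},t$.
2. Condition on there being at most $n$, $mn$ and $2tn'$ labels of the three kinds. This event has probability $1-o(1)$.
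3. On both sides, permute the slots so that each slot labelled $\rho$ or $\vartheta$ holds that state.
4. Apply independent uniform local Weyl operators to the slots labelled $\pi$.

The protocol uses $N$ fixed samples of $W$, with uniform weights.

**Analysis:** Averaged over $W$, the output is within $o(1)$ of the separable state $\xi=((1-t)\sigma+t\pi)^{\otimes n'}$.

Put $d=\mathrm D(\rho\|\sigma)+\delta/2$. By Fact 3, the input is within $o(1)$ of a state $\tilde\rho\preceq2^{nd+o(n)}\sigma^{\otimes n'}$. Permutations preserve $\sigma^{\otimes n'}$, and the Weyl operators act on $o(n)$ slots. Since $\sigma$ has full rank and $\xi\succeq(1-t)^{n'}\sigma^{\otimes n'}$,
$$\tilde\rho_W:=W\tilde\rho W^\dagger\preceq2^{nd+o(n)}\xi .$$

Let $Y$ be the average of $N$ independent samples of $\tilde\rho_W$, minus its mean. By Hölder's inequality,
$$\mathbb E\|Y\|_1^2\le\mathbb E\|\xi^{-1/4}Y\xi^{-1/4}\|_2^2\le\frac1N\,\mathbb E\,\mathrm{Tr}\big(\xi^{-1/2}\tilde\rho_W\xi^{-1/2}\tilde\rho_W\big)\le\frac{2^{nd+o(n)}}N .$$
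So at any rate above $d$, some choice of samples has error $o(1)$. This proves part 1.

For part 2, choose $\ell$ and a separable $\sigma$ with $\mathrm D(\rho^{\otimes\ell}\|\sigma)\le\ell(E^\infty(\rho)+\delta/3)$. Apply part 1 to $\rho^{\otimes\ell}$ with slack $\delta/3$. The fewer than $\ell$ leftover copies are depolarised at constant cost. ∎

**Corollary 2.** There is a separable state $\omega$ with $E_{\rm er}(\rho^*\otimes\omega)<E_{\rm er}(\rho^*)$. Hence $E_{\rm er}$ is not monotone under local operations.

*Proof.* By (2) and Theorem 2, some separable $\omega$ has $E_{\rm er}(\rho^*\otimes\omega)\le E^\infty(\rho^*)+c/2$. By Theorem 1, $E_{\rm er}(\rho^*)\ge E^\infty(\rho^*)+c$. Discarding $\omega$ is a local operation. ∎

**Comparison with previous work:** The protocols of [2, 3] hide one block among exponentially many separable blocks. Here all the copies are shuffled at once, and the shuffle is then subsampled by a covering argument of the kind used in [1, 5]. The protocol of [3] returns its polynomial-size catalyst approximately, whereas that of Theorem 2 does not. Theorem 1 holds whether or not the catalyst is returned.

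## Conclusion

The regularized relative entropy of entanglement is not, in general, the erasure cost defined in [1]. For an open set of states, approaching it requires a separable catalyst of $\Omega(n)$ qubits. For every state and every fixed rate above it, $O(n)$ qubits suffice if they need not be returned. Thus the reduction in catalyst size suggested in [5] is possible down to linear size, and in general no further.

Several questions remain open. Our proof gives no numerical value for the gap, and we do not know whether $E_{\rm er}/E^\infty$ can be arbitrarily large, or whether a gap occurs for two qubits. Theorem 1 does not cover product catalysts of large rank, such as maximally mixed local ancillas. Finally, [1] conjectures that $E_{\rm er}$ equals the regularized least entropy increase needed to reach a separable state. That conjecture is not decided here, but Theorem 1 shows that both of its sides can exceed $E^\infty$.

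## References

[1] B. Groisman, S. Popescu and A. Winter, "Quantum, classical, and total amount of correlations in a quantum state," *Phys. Rev. A* 72, 032317, 2005.

[2] M. Berta and C. Majenz, "Disentanglement cost of quantum states," *Phys. Rev. Lett.* 121, 190503, 2018. arXiv:1708.00360.

[3] A. Anshu, M.-H. Hsieh and R. Jain, "Quantifying resources in general resource theory with catalysts," *Phys. Rev. Lett.* 121, 190504, 2018. Theorem numbering follows arXiv:1708.00381.

[4] A. Anshu, V. K. Devabathini and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.* 119, 120506, 2017.

[5] A. Anshu, R. Jain and N. A. Warsi, "Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction," arXiv:1703.02342, 2017.

[6] S. Kopparty and B. Rossman, "The homomorphism domination exponent," *European J. Combin.* 32, 1097–1114, 2011.

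[7] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.* 29, 427–437, 2002.

[8] H. Zhu, L. Chen and M. Hayashi, "Additivity and non-additivity of multipartite entanglement measures," *New J. Phys.* 12, 083002, 2010.

[9] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 175–220, 1999.

[10] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.* 15, 262–278, 2009.

[11] P. Masajada, A. Philip and A. Streltsov, "Correlated catalysis removes the strong converse for entanglement distillation," arXiv:2611.03148, 2026.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory* 32, 445–446, 1986.

[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

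[14] M. Tomamichel, R. Colbeck and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory* 55, 5840–5847, 2009.

[15] K. Życzkowski, P. Horodecki, A. Sanpera and M. Lewenstein, "Volume of the set of separable states," *Phys. Rev. A* 58, 883, 1998.
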